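# Reinforcement Learning with Density Features Is as Easy as Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much harder is it to act well than to classify well? We study this question in low-rank Markov decision processes whose *density features* are known. The agent knows a low-dimensional space containing every next-state distribution, but nothing about how the current state and action select one. Huang, Chen, and Jiang (ICML 2023) showed that polynomially many episodes then suffice to compete with any policy class. Their algorithms enumerate the class, and they left the computational complexity of the problem open.

We resolve it: the problem is polynomial-time equivalent to agnostic classification with the same class, under fixed marginal distributions. With a cost-sensitive ERM oracle, our algorithm uses a number of episodes that scales as $\varepsilon^{-2}$. We also give oracle-efficient algorithms for offline data and, with an oracle on pairs of consecutive states, for unknown features. No result assumes that a value function is realizable or that the class contains an optimal policy. In place of value estimates, we construct critics that a small family of tests cannot distinguish from the true values.

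## 1 Introduction

Consider an episodic Markov decision process (MDP) with $K$ actions, state spaces $\mathcal X_1,\dots,\mathcal X_H$ that are too large to enumerate, and rewards $r_h\in[0,1/H]$. Write $J(\pi)$ for the expected total reward of a policy $\pi$. We are given a baseline class $\Pi$ of Markov policies, and $\Pi_h$ denotes the set of decision rules that they use at step $h$. There are two natural ways to compete with this class:

1. Given labeled examples, *classify* as accurately as the best rule in $\Pi_h$.
2. Given the ability to run episodes, *collect as much reward* as the best policy in $\Pi$.

In general, the second task can need exponentially more data than the first. Huang, Chen, and Jiang [HCJ23] showed that this statistical gap disappears when the agent has a linear generative model of the states. We ask whether the computational gap disappears too. We first define the two tasks.

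**Classification.** An *agnostic learner* for $\Pi_h$ under a distribution $q_h$ receives an accuracy $\alpha$ and independent examples $(x,b)\in\mathcal X_h\times[K]$. Here $x\sim q_h$, and the law of $b$ given $x$ is arbitrary. With probability $2/3$, the learner returns an efficiently evaluable decision rule $F$, not necessarily in $\Pi_h$, such that

$$\mathbb E[F(b|x)]\ge\sup_{\pi\in\Pi_h}\mathbb E[\pi(b|x)]-\alpha .$$

We also consider the usual *cost-sensitive ERM oracle*. Given triples $(x_i,a_i,v_i)$ with real $v_i$, it returns a maximizer of $\sum_i v_i\pi(a_i|x_i)$ over $\Pi_h$.

**Reinforcement learning with density features.** The MDP has *density features* $(q_h,\psi_h)$ of dimension at most $d$ if

$$P_{h-1}(x'|x,a)=q_h(x')\,\langle\phi_{h-1}(x,a),\psi_h(x')\rangle, \tag{1}$$

and the initial distribution has the same form. The map $\phi$ is unknown and arbitrary. The agent can sample from the distribution $q_h$ and evaluate $\psi_h$, which is normalized so that

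$$\mathbb E_{q_h}[\psi_h\psi_h^\top]=I,\qquad\|\psi_h(x)\|_2\le B.$$

Every rank-$d$ MDP has such a representation with $B=\sqrt d$, by Lewis's change of density [Lew78]. The normalization therefore specifies how the features are presented and excludes no MDP. The goal is to output a Markov policy $\hat\pi$ with

$$J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-\varepsilon. \tag{2}$$

All episodes start from the initial distribution. The agent cannot reset to a state that it draws from $q_h$.

### 1.1 Main Result

The algorithms of [HCJ23] estimate the state distribution of every policy in $\Pi$, one policy at a time. The authors point out that both their offline and online algorithms are therefore inefficient, and they leave "the computational feasibility of our problem" to future work. We show that the problem is feasible exactly when classification is.

**Theorem 1.1 (Main).** *Fix $\Pi$ and samplable distributions $q_1,\dots,q_H$, and let $\varepsilon,\delta\in(0,1)$.*

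*(a) There is an algorithm that achieves (2) with probability $1-\delta$ in every MDP of the form (1). It accesses $\Pi$ only through agnostic learners for $\Pi_h$ under $q_h$, run at accuracy $\varepsilon/\mathrm{poly}(B,d,K,H,\log\frac1\varepsilon)$. Its expected time and number of episodes are polynomial in $B,d,K,H,1/\varepsilon,\log(1/\delta)$ and the running time of these learners.*

*(b) Given instead cost-sensitive ERM oracles for a finite $\Pi$, it uses*

$$\tilde O\!\left(\frac{B^4d^7K^2H^6\,(B^2+\log|\Pi|)}{\varepsilon^2}\right)$$

*episodes. Its time and number of oracle calls are polynomial in this quantity.*

*(c) Conversely, any algorithm that achieves (2) in every MDP of the form (1) yields an agnostic learner for each $\Pi_h$ under $q_h$, with accuracy $H\varepsilon$.*

Because the learner may be improper and distribution-specific, known learning algorithms can be plugged in. For example, circuits of depth $k$ and size $s$ are agnostically learnable under the uniform distribution on $\{\pm1\}^n$ in time $n^{O(\log(s/\alpha))^k}$ [LMN93, KKMS08].

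**Corollary 1.2.** *Let $K=2$, let each $q_h$ be uniform on $\{\pm1\}^n$, and let each $\Pi_h$ consist of constant-depth circuits of size $s$. Then (2) can be achieved with probability $0.99$ in time $n^{\mathrm{polylog}(sBdH/\varepsilon)}$, with no oracle.*

Section 5 treats the other two settings of [HCJ23]. With *offline* data, the same oracles let us compete with every policy that the data covers (Theorem 5.1). With *unknown* features from a class $\Upsilon$, an agnostic learner on transitions $(x,a,x')$ suffices (Theorem 5.3). The latter result extends beyond low rank and needs no sampler for the features.

Two limitations remain. We have not optimized the polynomial in (b), and we do not prove that the stronger oracle of Theorem 5.3 is necessary.

### 1.2 Why Efficiency Is Harder

One might hope to keep the value estimates of [HCJ23] and optimize them over $\Pi$ more cleverly. This cannot work.

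**A Guiding Example.** Let the first state be a random clause of a Boolean formula. The action at step $h$ assigns variable $h$, and the agent is rewarded if its clause ends up satisfied. Let $\Pi$ consist of the policies that ignore the state. The MDP is small, and classification is trivial because $|\Pi_h|=2$. Yet finding the best member of $\Pi$ is MAX-SAT. *Beating* the best member is easy, since the agent can look at its clause.

We must therefore leave the class. The standard approach works backward from step $H$ and solves one classification problem per step [BKSN03]. It gives a rule that competes with $\Pi_h$ under the training distribution. Each baseline policy, however, arrives at step $h$ with its own distribution, and no member of $\Pi_h$ need be good for all of them. Regression does not help directly either. The value functions depend on the arbitrary map $\phi$ and cannot be learned.

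### 1.3 Algorithm Overview

**High-Level Outline.** By (1), the state distributions of all baseline policies lie in one $d$-dimensional space. Being better than a baseline is a one-sided condition, so it does not extend from a basis of this space to signed combinations. Being *indistinguishable* from the true values is two-sided, so it does. We build critics with the second property and act greedily with respect to them. This gives a planner, which we then use to explore.

**Step 1: Imitating the Values.** Fix a step $h$. Let $D$ be a distribution over triples $(x,a,y)$, where $y$ lies in an interval $\mathcal I\ni0$ of length at most $1$. A *critic* is a function $f:\mathcal X_h\times[K]\to\mathcal I$. Let $\mathcal G$ be a class of $[-1,1]$-valued *tests* on $\mathcal X_h\times[K]$. Inside expectations, we abbreviate $g(x,a)$, $\pi(a|x)$ and $f(x,a)$ by $g$, $\pi$ and $f$.

**Definition 1.3.** Critics $f_1,\dots,f_T$ with greedy rules $\pi_1,\dots,\pi_T$ form an *$\alpha$-imitation* if, for all $g\in\mathcal G$ and $\pi\in\Pi_h$,

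$$\Big|\frac1T\sum_t\mathbb E_D[g\,\pi\,(y-f_t)]\Big|\le\alpha\qquad\text{and}\qquad\Big|\frac1T\sum_t\mathbb E_D[g\,\pi_t\,(y-f_t)]\Big|\le\alpha. \tag{3}$$

With known features, the tests are the coordinates of a map $g=(g_1,\dots,g_d)$ with $\|g\|_2\le1$ everywhere. Let

$$\mathrm{viol}(f)=\sup_{j,\ \pi\in\Pi_h}\big|\mathbb E_D[g_j\pi(y-f)]\big|.$$

An *audit* of $f$ is a function $c=\pm g_jF$, where $F$ is a decision rule, such that $\mathbb E_D[c(y-f)]\ge\mathrm{viol}(f)-\alpha/2$. Audits are our only use of the classification oracle.

> **Algorithm 1: Imitate**
>
> Set $f_1=0$ and $z_1=0\in\mathbb R^d$. For $t=1,\dots,T$:
> 1. Let $\pi_t$ be greedy for $f_t$, and let $c_t$ be an audit of $f_t$.
> 2. Set $k_t=c_t+\langle z_t,g\rangle\pi_t$ and $f_{t+1}=\mathrm{clip}_{\mathcal I}\big(f_t+k_t/(2\sqrt T)\big)$.
> 3. Evaluate the vector $\hat v_t=g\,\pi_t\,(y-f_t)$ on one fresh sample from $D$.
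> 4. Let $z_{t+1}$ be the projection of $z_t+\hat v_t/\sqrt T$ onto the unit ball.

**Theorem 1.4 (Imitation).** *With $T=O(\log(2d/\delta)/\alpha^2)$, Algorithm 1 produces an $\alpha$-imitation with probability $1-\delta$.*

**Step 2: Planning.** We let the agent abandon episodes that reach poorly explored states. A *quitting rule* $u_h:\mathcal X_h\to[0,1]$ ends the episode, with no further reward, with probability $u_h(x)$ on arrival at $x$. Given such rules, let $e^\pi_h(x)$ be the probability that $\pi$ arrives at $x$, and put $\bar e^\pi_h=(1-u_h)e^\pi_h$. Let $\bar J(\pi)$ be the expected reward under the quitting rules.

**Definition 1.5.** A *$(\Lambda,\eta)$-cover* of step $h$ consists of a quitting rule $u_h$, a class $\mathcal G_h$ of tests that depend only on the state, and the arrival measure $\rho_h$ of a known mixture of policies. For every $\pi\in\Pi$, there must be a function $w=\sum_i\beta_ig_i$ with $g_i\in\mathcal G_h$ such that

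$$w\ge0,\qquad\sum_i|\beta_i|\le\Lambda,\qquad\|\bar e_h^\pi-w\rho_h\|_1\le\eta .$$

> **Algorithm 2: Plan** (given covers of steps $1,\dots,k$ and a reward on those steps)
>
> For $h=k,\dots,1$:
> 1. Define $D$ as follows. Run the mixture to reach $x\sim\rho_h$, play a uniform action $a$, and continue with $\hat\pi_{h+1},\dots,\hat\pi_k$ under the quitting rules. Let $y$ be the reward collected from step $h$ on.
> 2. Compute an $\alpha$-imitation for $D$ and $\mathcal G_h$, and set $\hat\pi_h=\frac1T\sum_t\pi_t$.

If the agent quits before step $h$, the sample is *void* and contributes zero to every expectation.

**Theorem 1.6 (Planning).** *Suppose the reward summed over any consecutive steps lies in $\mathcal I$. Given $(\Lambda,\eta)$-covers, Algorithm 2 returns $\hat\pi$ such that*

$$\bar J(\hat\pi)\ge\sup_{\pi\in\Pi}\bar J(\pi)-k(2K\Lambda\alpha+\eta).$$

We call the subtracted term the *planning error*.

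**Step 3: Exploring.** We build the covers in order. To cover step $h$, we plan over the first $h-1$ steps with rewards that are linear in $\psi=\psi_h$. For $h=1$ there is nothing to plan, and the planner returns the empty policy.

> **Algorithm 3: Cover** (with parameters $\lambda,\xi$)
>
> Maintain an initially empty list of policies $\pi^1,\dots,\pi^N$ and vectors $\hat\theta_1,\dots,\hat\theta_N$.
> 1. Let $A=\lambda^2I+\sum_i\hat\theta_i\hat\theta_i^\top$ have orthonormal eigenvectors $v_j$ and eigenvalues $\sigma_j^2$.
> 2. For each $j$ and each $v=\pm v_j$, run Algorithm 2 with the single reward $\langle v,\psi(x_h)\rangle/(2B)$ to get $\hat\pi$. Compute an estimate $\hat\theta$ of $\sum_xe_h^{\hat\pi}(x)\psi(x)$ with Euclidean error at most $\xi$. If $\langle v,\hat\theta\rangle\ge\sigma_j$, append $(\hat\pi,\hat\theta)$ and return to line 1.
> 3. Let $s(x)=\sum_i\langle\psi(x),\hat\theta_i\rangle$ and $\chi_j(x)=\sigma_j\langle v_j,\psi(x)\rangle$. Output
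> $$\rho_h=\frac1N\sum_ie_h^{\pi^i},\qquad u_h=\mathbf 1[s<\lambda B],\qquad g=\frac{(1-u_h)\chi}{3s}.$$
> Here $g=0$ where $u_h=1$, and $\rho_h=0$ if the list is empty.

**Theorem 1.7 (Exploration).** *Let $0<\lambda\le1/2$. Algorithm 3 stops with $N\le N_0=O(d\log(dB/\lambda))$. If $\xi\le\lambda/(2N_0)$ and the planning error is at most $\lambda/(2B)$, then its output is a $(9dN_0,\ 9\sqrt dN_0\xi)$-cover, and each $\pi\in\Pi$ quits at step $h$ with probability at most $9\sqrt dB\lambda$.*

### 1.4 Analysis Overview

Let $Q(x,a)=\mathbb E_D[y\mid x,a]$, and write $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. Let $w\ge0$ be the ratio between the state distribution of a baseline $\pi$ and the training distribution $\rho$. On average over $t$,

$$\mathbb E_\rho[w\,Q(x,\pi)]\ \approx\ \mathbb E_\rho[w\,f_t(x,\pi)]\ \le\ \mathbb E_\rho[w\,f_t(x,\pi_t)]\ \approx\ \mathbb E_\rho[w\,Q(x,\pi_t)]. \tag{4}$$

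The two approximations hold because $w$ is a combination of tests. The inequality holds at every state because $\pi_t$ is greedy. The algorithm never needs to know $w$, and the critics may be far from $Q$ in every norm.

Quitting prevents errors from compounding across steps. The planner is compared with baselines that obey the same quitting rules, so probability lost at earlier steps does not enter its error. We pay for that probability once, at the end.

### 1.5 Related Work

The closest work is [HCJ23]. Its follow-up [HJ24] studies policy gradients based on occupancy functions, with global optimality only under additional assumptions. Density ratios also drive exploration in [AFJSX24], whose online algorithm is inefficient and assumes a realizable value function. The efficient model-free algorithm of [AFK24] relies on a policy optimization subroutine, which it implements by value-function approximation.

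Oracle-efficient algorithms for low-rank MDPs, such as [AKKS20, MBFR23], are given a class containing $\phi$. With no features at all, agnostic learning needs a number of episodes exponential in the rank [SDMMS21]. Access to an exploratory reset distribution does not suffice for polynomial sample complexity either [KLS25, Li26].

**Techniques.** The first condition in (3) is multiaccuracy [TTV09, HKRR18]. Its robustness to reweighting is the theme of [KKGKR22], and it resembles the weighted Bellman errors of [XJ20]. The second condition and the comparison (4) follow loss outcome indistinguishability [GHKRW23, KP23]. Applying a regret bound at each point and then randomizing over the iterates is also how [CGKRST26] turn indistinguishability into agnostic learning.

Our audits use relabeling [KK09, Fel10] and save labels by using unlabeled data, as in [GS25]. Algorithm 2 has the structure of policy search by dynamic programming [BKSN03]. Exploration through linear rewards appears in [MBFR23], truncated baselines in [MFR23, HCJ23, GMR24], and the contrast between real and independent transitions in [MHKL20].

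## 2 Preliminaries

We write sums over states, which become integrals in continuous spaces, and we discard states outside the support of $q_h$. For a measure $e$ and a function $F$, let $\langle e,F\rangle=\sum_xe(x)F(x)$. The reward at step $h$ may depend on $(x_h,a_h,x_{h+1})$ and on fresh randomness.

Our algorithms have polynomially many randomized steps. We run each with failure probability $\delta/\mathrm{poly}$, repeating and validating calls to learners, and we argue on the event that none fails. The notation $\tilde O$ hides logarithms of the displayed parameters and of $1/\delta$.

**Lemma 2.1 (State distributions are linear).** *Assume (1). Let $e$ be the arrival measure at step $h$ of any agent, which may use its history and may quit. Let $\theta=\sum_xe(x)\psi_h(x)$. Then $\|\theta\|_2\le B$, and $p:=e/q_h$ equals $\langle\psi_h,\theta\rangle$.*

*Let $\hat\theta$ be the average of $\psi_h(x_h)$ over $\tilde O(B^2/\xi^2)$ episodes, and let $\hat p=\langle\psi_h,\hat\theta\rangle$. Then*

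$$\|\hat\theta-\theta\|_2\le\xi,\qquad\mathbb E_{q_h}|\hat p-p|\le\xi,\qquad\|\hat p-p\|_\infty\le B\xi,\qquad\|\hat p\|_\infty\le B^2.$$

*Proof.* Averaging (1) gives $e=q_h\langle\psi_h,\theta'\rangle$ for some $\theta'$, and orthonormality gives $\theta'=\theta$. With $n$ episodes, $\mathbb E\|\hat\theta-\theta\|_2\le B/\sqrt n$, so McDiarmid's inequality gives the first bound. The others follow from Cauchy–Schwarz, orthonormality and $\|\hat\theta\|_2\le B$. ∎

**Lemma 2.2 (Online gradient ascent).** *Let $Z$ be closed and convex, and let $z_{t+1}$ be the projection of $z_t+\gamma k_t$ onto $Z$. For every $z\in Z$,*

$$\sum_{t\le T}\langle k_t,z-z_t\rangle\le\frac{\|z-z_1\|^2}{2\gamma}+\frac\gamma2\sum_{t\le T}\|k_t\|^2 .$$

*Proof.* Sum the inequalities $\|z-z_{t+1}\|^2\le\|z-z_t\|^2-2\gamma\langle k_t,z-z_t\rangle+\gamma^2\|k_t\|^2$. ∎

## 3 Upper Bounds

We analyze the three steps in order and then combine them.

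### 3.1 Imitating the Values

*Proof of Theorem 1.4.* We have $|k_t|\le2$ and $Q\in\mathcal I$. Apply Lemma 2.2 separately at each pair $(x,a)$, with comparator $Q(x,a)$, and take expectations. This gives

$$\frac1T\sum_t\mathbb E_D[k_t(y-f_t)]\le\frac2{\sqrt T}. \tag{5}$$

Let $v_t=\mathbb E_D[g\pi_t(y-f_t)]\in\mathbb R^d$. By the definition of an audit, the $t$-th summand in (5) is at least

$$\mathrm{viol}(f_t)-\alpha/2+\langle z_t,v_t\rangle.$$

Since $\|\hat v_t\|_2\le1$, Lemma 2.2 gives $\sum_t\langle z-z_t,\hat v_t\rangle\le\sqrt T$ for each of the $2d$ signed coordinate vectors $z$. The terms $\langle z-z_t,v_t-\hat v_t\rangle$ are martingale differences bounded by $4$. By Azuma's inequality and a union bound, with probability $1-\delta$,

$$\sum_t\langle z_t,v_t\rangle\ge\Big\|\sum_tv_t\Big\|_\infty-O\big(\sqrt{T\log(2d/\delta)}\big).$$

Substituting into (5), we obtain

$$\frac1T\sum_t\mathrm{viol}(f_t)+\Big\|\frac1T\sum_tv_t\Big\|_\infty\le\frac\alpha2+O\Big(\sqrt{\frac{\log(2d/\delta)}T}\Big)\le\alpha .$$

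The two terms on the left are nonnegative, and they bound the two quantities in (3). ∎

The next lemma supplies the audits. Its proof is in Appendix A.

**Lemma 3.1 (Audits).** *Suppose that under $D$, the state has an arrival measure as in Lemma 2.1 and the action follows a known rule.*

*(a) An audit can be computed with $\tilde O(d)$ calls to an agnostic learner for $\Pi_h$ under $q_h$, at accuracy $\alpha/(8KB^2)$. The expected overhead in time and samples is polynomial in $B,d,K,1/\alpha$ and the learner's running time.*

*(b) With an ERM oracle, all the audits of Algorithm 1 together need only $\tilde O((B^2+\log|\Pi|)/\alpha^2)$ samples from $D$, and polynomial time.*

### 3.2 Planning

*Proof of Theorem 1.6.* Fix $\pi\in\Pi$ and a step $h$. Let $Q_h$ be the conditional mean of the label at that step, and let $w$ be the function given by the cover. Actions are uniform, so every decision rule $F$ satisfies

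$$\big\langle w\rho_h,(Q_h-f_t)(\cdot,F)\big\rangle=K\,\mathbb E_D[wF(y-f_t)].$$

By (3) and linearity in $w$, each approximation in (4) has error at most $K\Lambda\alpha$ after averaging over $t$. The middle inequality of (4) holds because $w\ge0$. Hence

$$\big\langle w\rho_h,\ Q_h(\cdot,\pi_h)-Q_h(\cdot,\hat\pi_h)\big\rangle\le2K\Lambda\alpha .$$

The integrand lies in $[-1,1]$, so replacing $w\rho_h$ by $\bar e_h^\pi$ costs at most $\eta$.

Put $S_h=\langle\bar e^\pi_h,Q_h(\cdot,\hat\pi_h)\rangle$ and $S_{k+1}=0$. Let $R_h$ be the expected reward of $\pi$ at step $h$ under the quitting rules. By the definition of the labels, $\langle\bar e^\pi_h,Q_h(\cdot,\pi_h)\rangle=R_h+S_{h+1}$. Therefore

$$S_h\ge R_h+S_{h+1}-(2K\Lambda\alpha+\eta).$$

Sum over $h$, and note that $S_1=\bar J(\hat\pi)$ and $\sum_hR_h=\bar J(\pi)$. ∎

### 3.3 Exploring

*Proof of Theorem 1.7.* **Termination.** An appended vector satisfies $\hat\theta^\top A^{-1}\hat\theta\ge\langle v,\hat\theta\rangle^2/\sigma_j^2\ge1$, so it at least doubles $\det A$. Since $A\preceq(\lambda^2+NB^2)I$, we get $2^N\le(1+NB^2/\lambda^2)^d$. This gives $N\le N_0$.

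**Coefficients.** Fix $\pi\in\Pi$ and let $\theta=\sum_xe_h^\pi(x)\psi(x)$. Nothing is appended in the last pass. So for each $v=\pm v_j$, the planning guarantee gives

$$\langle v,\theta\rangle\le\langle v,\hat\theta\rangle+\xi+\lambda\le3\sigma_j,$$

where we used $\xi\le\lambda\le\sigma_j$. Put $b_j=\langle v_j,\theta\rangle/\sigma_j$. Then $\|b\|_\infty\le3$, and Lemma 2.1 gives $e^\pi_h=q_h\langle b,\chi\rangle$.

**Tests.** Each $\langle\psi,\hat\theta_i\rangle$ is within $B\xi$ of a nonnegative function, so $|\langle\psi,\hat\theta_i\rangle|\le\langle\psi,\hat\theta_i\rangle+2B\xi$. It follows that

$$\|\chi\|_2=\sqrt{\psi^\top A\psi}\le\lambda B+\sum_i|\langle\psi,\hat\theta_i\rangle|\le s+2\lambda B .$$

Where $u_h=0$, this is at most $3s$, and so $\|g\|_2\le1$. Where $u_h=1$, it is at most $3\lambda B$. The probability that $\pi$ quits at step $h$ is therefore at most $\|b\|_2\cdot3\lambda B\le9\sqrt dB\lambda$.

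**Cover.** Let $w=3N\langle b,g\rangle$. It is nonnegative because $\langle b,\chi\rangle=e_h^\pi/q_h$, and its coefficients have total magnitude at most $9dN$. We have

$$\bar e^\pi_h=3\langle b,g\rangle\,s\,q_h\qquad\text{and}\qquad w\rho_h=3\langle b,g\rangle\sum_ie_h^{\pi^i}.$$

By Lemma 2.1, $\|sq_h-\sum_ie_h^{\pi^i}\|_1\le N\xi$. Since $|\langle b,g\rangle|\le3\sqrt d$, we conclude that $\|\bar e_h^\pi-w\rho_h\|_1\le9\sqrt dN\xi$. ∎

### 3.4 Putting the Steps Together

*Proof of Theorem 1.1(a) and (b).* Set

$$\lambda=\frac\varepsilon{18\sqrt dBH},\qquad\Lambda=9dN_0,\qquad\alpha=\frac\lambda{8BHK\Lambda},\qquad\xi=\frac\lambda{36\sqrt dN_0BH}.$$

Then $\eta:=9\sqrt dN_0\xi=\lambda/(4BH)$. With $(\Lambda,\eta)$-covers, the planning error is at most $H(2K\Lambda\alpha+\eta)=\lambda/(2B)$. By induction on $h$, Theorems 1.6 and 1.7 yield such covers for all $H$ steps.

Now run Algorithm 2 with the true rewards. Each $\pi\in\Pi$ quits with total probability at most $9H\sqrt dB\lambda=\varepsilon/2$. The true rewards are nonnegative and sum to at most $1$, so

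$$J(\hat\pi)\ge\bar J(\hat\pi)\ge\bar J(\pi)-\frac{\lambda}{2B}\ge J(\pi)-\varepsilon .$$

There are $\tilde O(d^2H)$ calls to Algorithm 2, and hence $\tilde O(d^2H^2)$ calls to Algorithm 1. Each has $1/\alpha^2=\tilde O(B^4d^5K^2H^4/\varepsilon^2)$. Lemma 3.1 now gives both resource bounds, which also dominate the cost of the estimates $\hat\theta$.

To evaluate $\hat\pi_h$ at a state, we replay the $T$ updates at that state. This needs only $\psi_h$ and the stored rules and vectors of step $h$, so it takes polynomial time. ∎

## 4 Lower Bounds

Two features of the algorithm are unavoidable: its use of classification, and its use of policies outside $\Pi$.

*Proof of Theorem 1.1(c).* Let the states $x_j\sim q_j$ be independent of each other and of the actions. This MDP satisfies (1) with $\psi_j\equiv1$. In each episode, take $x_h$ from a labeled example $(x,b)$, pay $\mathbf 1[a_h=b]/H$ at step $h$, and pay nothing elsewhere. Then $J(\pi)=\mathbb E[\pi_h(b|x)]/H$. So the rule $\hat\pi_h$ of a policy satisfying (2) has excess classification error at most $H\varepsilon$. ∎

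The next statement formalizes the guiding example. It adapts the classical hardness of open-loop control [PT87].

**Proposition 4.1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with ERM oracles achieves (2) with probability $2/3$ while always returning a member of $\Pi$.*

*Proof.* Take a formula with $m$ clauses and $H-1$ variables. The states at each step are the clauses and an absorbing state $\top$. The first state is a uniformly random clause. At step $h<H$, the state moves to $\top$ if the chosen value of variable $h$ satisfies the clause, and otherwise stays the same. The only reward is $1/H$, paid at $\top$ in step $H$.

This MDP satisfies (1) with $d=m+1$, uniform $q_h$, and $\psi_h(x)$ equal to $\sqrt d$ times the indicator vector of $x$. Let $\Pi$ consist of all fixed action sequences, so that ERM is trivial. The value of a sequence is the fraction of clauses it satisfies, divided by $H$. With $\varepsilon=1/(2mH)$, the algorithm finds a satisfying assignment whenever one exists. ∎

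## 5 Offline Data and Unknown Features

### 5.1 Offline Data

Suppose that for each $h$ we receive independent tuples $(x,a,r,x')$. The state $x$ is reached by a fixed but unknown policy, and $a$ is drawn from a known rule $\pi_h^D$. Let $D_h$ be the law of $(x,a)$.

A *$C$-covered truncation* of $\pi$ runs $\pi$ but may quit before executing an action. The quitting probability may depend on $(h,x,a)$, and the measure of executed pairs must be at most $C\cdot D_h$ at every step. Let $J_C(\pi)$ be the supremum of the values of such truncations. It equals $J(\pi)$ when the data covers $\pi$ with coefficient $C$. It is also at least the recursively clipped value of [HCJ23], when $C$ bounds the product of their state and action thresholds.

**Theorem 5.1.** *Assume (1), and let $C\ge1$. With either oracle of Theorem 1.1, offline data suffices to find, with probability $1-\delta$, a policy satisfying $J(\hat\pi)\ge\sup_{\pi\in\Pi}J_C(\pi)-\varepsilon$. The expected time and sample size are polynomial in $C$ and the parameters of Theorem 1.1, with the learners run at inverse-polynomial accuracy.*

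*Proof.* Set $\tau=\varepsilon/(8HCK)$ and $\alpha=\varepsilon\tau/(8HB^2\sqrt d)$. By Lemma 2.1, we can compute a function $\hat p_h$ that is uniformly within $\alpha$ of the density of the logged states relative to $q_h$. Define

$$Z_h=\{(x,a):\hat p_h(x)\pi_h^D(a|x)\ge\tau\},\qquad g(x,a)=\mathbf 1_{Z_h}(x,a)\,\frac{\tau\,\psi_h(x)}{B\,\hat p_h(x)\,\pi_h^D(a|x)}.$$

Then $\|g\|_2\le1$.

Let $V_{H+1}=0$. For $h=H,\dots,1$, run Algorithm 1 with these tests, labels $y=r+V_{h+1}(x')$, and $\mathcal I=[0,(H-h+1)/H]$. Set

$$\hat\pi_h=\frac1T\sum_t\pi_t,\qquad V_h(x)=\frac1T\sum_t\max_af_t(x,a).$$

Every update vanishes outside $Z_h$, and so does every $f_t$.

In the analysis, stop each policy when it first selects a pair outside $Z_h$. Let $e_h^\pi$ and $J_Z(\pi)$ be the resulting arrival measures and value. By Lemma 2.1, $e_h^\pi=q_h\langle\psi_h,\theta\rangle$ with $\|\theta\|_2\le B$. Thus every function $F$ with $|F|\le1$ satisfies

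$$\Big|\sum_{(x,a)\in Z_h}e_h^\pi(x)F(x,a)\Big|\le\frac B\tau\Big(\big|\mathbb E_{D_h}[\langle g,\theta\rangle F]\big|+B\alpha\Big).$$

Let $Q_h$ be the conditional mean of $y$. For $\pi\in\Pi$, take $F=\frac1T\sum_t\pi_h(Q_h-f_t)$. For $\pi=\hat\pi$, take $F=\frac1T\sum_t\pi_t(Q_h-f_t)$. In both cases, (3) bounds the right side by $2B^2\sqrt d\,\alpha/\tau=\varepsilon/(4H)$. Since $\pi_t$ is greedy and $f_t$ vanishes outside $Z_h$, we obtain

$$\sum_{Z_h}e_h^\pi\,\pi_h\,Q_h\le\langle e_h^\pi,V_h\rangle+\frac\varepsilon{4H},\qquad\sum_{Z_h}e_h^{\hat\pi}\,\hat\pi_h\,Q_h\ge\langle e_h^{\hat\pi},V_h\rangle-\frac\varepsilon{4H}.$$

Each left side equals the policy's stopped reward at step $h$ plus $\langle e_{h+1},V_{h+1}\rangle$. Telescoping gives

$$J_Z(\pi)\le\mathbb E[V_1(x_1)]+\varepsilon/4\le J_Z(\hat\pi)+\varepsilon/2\le J(\hat\pi)+\varepsilon/2 .$$

Finally, $D_h(Z_h^c)\le K\tau+\alpha\le2K\tau$. A $C$-covered truncation therefore executes a pair outside the sets $Z_h$ with probability at most $2HCK\tau=\varepsilon/4$. Hence $J_C(\pi)\le J_Z(\pi)+\varepsilon/4$. ∎

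**Remark 5.2 (Reward-free exploration).** The covers of Section 3.4 do not use the rewards. Log data by running their mixtures without quitting and then playing a uniform action. Each $\bar e_h^\pi$ exceeds $\Lambda\rho_h$ by total mass at most $\eta$, so $J_{K\Lambda}(\pi)\ge J(\pi)-\varepsilon/2-H\eta$. For any reward function chosen independently of the data, Theorem 5.1 then achieves (2) with error $2\varepsilon$ and no further episodes.

### 5.2 Unknown Features

We now replace (1) by two conditions on each step $h\ge2$.

- **Pushforward coverability.** There is an unknown measure $\nu_h$, of total mass at most a known $\kappa$, such that $P_{h-1}(\cdot|x,a)\le\nu_h$ for all $(x,a)$.
- **Ratio realizability.** There is a class $\mathcal W_h$ of $[0,1]$-valued functions that contains the constants. For any nonnegative combinations $e,e'$ of the distributions $P_{h-1}(\cdot|x,a)$, it contains $\mathbf 1[e>e']$ and a function equal to $\min(1,e/e')$ wherever $e'>0$.

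Let $\mathcal W_1$ and $\mathcal W_{H+1}$ consist of the constants, and define

$$\mathcal T_h=\big\{(x,a,x')\mapsto w(x)\,\pi(a|x)\,w'(x')\ :\ w\in\mathcal W_h,\ \pi\in\Pi_h\cup\{1\},\ w'\in\mathcal W_{h+1}\big\}.$$

An agnostic learner for $\mathcal T_h$ receives samples from an arbitrary distribution over triples with labels $v\in[-1,1]$. It returns a $[0,1]$-valued function $F$ whose correlation $\mathbb E[vF]$ is at least the best in $\mathcal T_h$, minus the requested accuracy.

**Theorem 5.3.** *Under these two conditions, (2) can be achieved with probability $1-\delta$ using $\mathrm{poly}(\kappa,K,H,1/\varepsilon,\log(1/\delta))$ calls to agnostic learners for the classes $\mathcal T_h$, at accuracy $1/\mathrm{poly}(\kappa,K,H,1/\varepsilon)$. The time and number of episodes are polynomial in these parameters and the learners' running time.*

This covers the representation-learning setting of [HCJ23], where $P_{h-1}(x'|x,a)=\langle\phi(x,a),\mu(x')\rangle$ for an unknown $\mu$ in a finite class $\Upsilon$. A 2-approximate barycentric spanner [AK08] writes every transition distribution as a combination of at most $d$ fixed ones, with coefficients in $[-2,2]$. So we may take $\kappa=2d$.

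For $\mathcal W_h$, take the constants, the ratios $\langle\mu,\theta\rangle/\langle\mu,\theta'\rangle$ clipped to $[0,1]$, and the indicators $\mathbf 1[\langle\mu,\theta\rangle>0]$, over all $\mu\in\Upsilon$. This is a union of $|\Upsilon|$ classes of pseudodimension $O(d)$. ERM over $\mathcal T_h$ therefore gives an algorithm that uses $\mathrm{poly}(d,K,H,\log|\Pi|,\log|\Upsilon|,1/\varepsilon)$ episodes and oracle calls. Oracles on pairs of states also arise for Block MDPs [RF25].

*Proof of Theorem 5.3.* Set

$$\beta=\frac\varepsilon{6H},\qquad N=\Big\lceil\frac\kappa\beta\Big\rceil,\qquad L=\frac{N\kappa}\beta,\qquad\alpha=\frac\beta{4HKL},\qquad\gamma=\frac\beta{8H^2KL}.$$

We construct $(\rho_h,u_h)$ so that every $\pi\in\Pi$ satisfies

$$\eta_h(\pi):=\big\langle(e_h^\pi-L\rho_h)_+,\,1-u_h\big\rangle\le4hKL\gamma\qquad\text{and}\qquad\langle e_h^\pi,u_h\rangle\le5\beta. \tag{6}$$

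Take $\mathcal G_h=(1-u_h)\mathcal W_h$, and let $w_0=\min(1,e_h^\pi/(L\rho_h))\in\mathcal W_h$. The weight $w=L(1-u_h)w_0$ satisfies $w\rho_h=(1-u_h)\min(e_h^\pi,L\rho_h)$. So (6) gives an $(L,4HKL\gamma)$-cover, and the planning error of Theorem 1.6 is at most $\beta$. Once (6) holds for all $h$, planning with the true rewards loses at most $5H\beta+\beta\le\varepsilon$.

**Imitation.** Use the critic update of Algorithm 1 with $T=\lceil16/\alpha^2\rceil$ and $k_t=c_t+c_t'$. Here $c_t$ and $c'_t$ are $[-1,1]$-valued functions whose correlations with $y-f_t$ are at least

$$\sup_{g\in\mathcal G_h,\,\pi\in\Pi_h}\big|\mathbb E_D[g\pi(y-f_t)]\big|-\frac\alpha4\qquad\text{and}\qquad\sup_{g\in\mathcal G_h}\big|\mathbb E_D[g\pi_t(y-f_t)]\big|-\frac\alpha4,$$

respectively. To find them, fix a dummy $x'$ and call the learner with labels $M\cdot(y-f_t)$. Use $M=\pm(1-u_h)$ for $c_t$ and $M=\pm(1-u_h)\pi_t$ for $c_t'$. Multiply each hypothesis by its $M$, and choose the better sign on fresh samples. By (5), the two suprema sum to at most $\alpha$ on average over $t$. This implies (3).

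It remains to establish (6). For $h=1$, let $\rho_1$ be the initial distribution and let $u_1=0$. Suppose that (6) holds through step $h$. Write $z=(x,a)$, $\nu=\nu_{h+1}$ and $\sigma(z)=\rho_h(x)(1-u_h(x))/K$. We maintain an initially empty list of at most $N$ policies and put $\rho=\frac1N\sum_ie_{h+1}^{\pi^i}$. Unused slots quit at the outset.

**Finding a quitting rule for $\rho$.** Start with $u=0$, and define

$$\Delta_u(F)=\sum_{z,x'}\sigma(z)\big(P_h(x'|z)-L\rho(x')\big)\big(1-u(x')\big)F(z,x').$$

This is $1+L$ times a correlation that we can sample. With probability $1/(1+L)$, take a real transition from $\sigma$ and label it $1-u(x')$. Otherwise, take $z\sim\sigma$ and $x'\sim\rho$ from independent episodes and use the label $-(1-u(x'))$. Void samples get the label $0$.

Use the learner to find $F$ with $\Delta_u(F)\ge\sup_{\mathcal T_h}\Delta_u-\gamma$, and estimate $\Delta_u(F)$ to within $\gamma$. If the estimate is below $2\gamma$, stop. In that case $\sup_{\mathcal T_h}\Delta_u\le4\gamma$.

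Otherwise $\Delta_u(F)\ge\gamma$. Let $\bar F(x')=\sum_z\sigma(z)F(z,x')$. Since $P_h(\cdot|z)\le\nu$ and $F\ge0$,

$$\big\langle\nu-L\rho,\,(1-u)\bar F\big\rangle\ge\Delta_u(F)\ge\gamma .$$

Replace $\bar F$ by its empirical version $\hat F$ over $\tilde O((\kappa+L)^2/\gamma^2)$ fresh draws of $z$. By Hoeffding's inequality, the left side remains at least $\gamma/2$. Update $u\leftarrow u+(1-u)\hat F$ and repeat.

The potential $\langle\nu-L\rho,u\rangle$ starts at $0$, grows by at least $\gamma/2$ per update, and never exceeds $\kappa$. So there are at most $2\kappa/\gamma$ updates. Since the potential stays nonnegative, the final rule satisfies

$$\langle\rho,u\rangle\le\kappa/L. \tag{7}$$

**The first bound in (6).** Fix $\pi\in\Pi$ and let $S=(1-u)\mathbf 1[e_{h+1}^\pi>L\rho]$. Consider the test

$$F=w_0(x)\,\pi_h(a|x)\,\mathbf 1[e_{h+1}^\pi>L\rho](x')\in\mathcal T_h.$$

The measure $m=KL\,\sigma w_0\pi_h$ equals $w\rho_h\pi_h$. It lies below $\bar e_h^\pi\pi_h$, and the two differ in total mass by $\eta_h(\pi)$. In particular, $m$ has mass at most $1$. Therefore

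$$4KL\gamma\ \ge\ KL\,\Delta_u(F)\ \ge\ \langle e_{h+1}^\pi,S\rangle-\eta_h(\pi)-L\langle\rho,S\rangle .$$

If we choose $(\rho_{h+1},u_{h+1})=(\rho,u)$, the right side is $\eta_{h+1}(\pi)-\eta_h(\pi)$, as required.

**The second bound in (6).** Plan over the first $h$ steps with the single reward $u(x_{h+1})$. Estimate the value $\langle e_{h+1}^{\hat\pi},u\rangle$ of the resulting policy to within $\beta$. If the estimate is at most $3\beta$, then $\langle e_{h+1}^\pi,u\rangle\le5\beta$ for all $\pi\in\Pi$, and we accept $(\rho,u)$.

Otherwise, append $\hat\pi$ to the list and recompute $u$ from zero. The quantity $\sum_x\max_ie_{h+1}^{\pi^i}(x)$ never exceeds $\kappa$, because every arrival measure lies below $\nu$. By (7), appending $\hat\pi$ increases it by at least

$$\langle e_{h+1}^{\hat\pi},u\rangle-N\langle\rho,u\rangle\ge2\beta-N\kappa/L=\beta .$$

So at most $\kappa/\beta\le N$ policies are appended before we accept. ∎

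## A Deferred Proofs From Section 3

Throughout, $q=q_h$, the states of $D$ have density $p$ relative to $q$, and $\hat p$ is the estimate from Lemma 2.1.

*Proof of Lemma 3.1(a).* We must present the learner with ordinary labeled examples whose marginal is $q$.

**From weights to labels.** Given $(x,a,v)$ with $|v|\le1$, draw $b\in[K]$ with probability

$$\frac1K+\frac vK\Big(\mathbf 1[b=a]-\frac1K\Big).$$

These numbers are nonnegative and sum to $1$. For every decision rule $F$,

$$\mathbb E[F(b|x)]=\frac1K-\frac{\mathbb E[v]}{K^2}+\frac1K\,\mathbb E[vF(a|x)].$$

So a learner with accuracy $\alpha'$ competes with $\Pi_h$ at maximizing $\mathbb E[vF(a|x)]$, up to an error of $K\alpha'$.

**Correcting the marginal.** Let $m$ be the learner's sample size at accuracy $\alpha'=\alpha/(8KB^2)$. Put $\tau=\alpha/32$, and estimate $p$ so that $\|\hat p-p\|_\infty\le\zeta:=\tau/(12m)$. Let $G=\{x:\hat p(x)\ge\tau\}$. For each coordinate $j$ and sign $\omega$, generate examples as follows.

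1. Draw $x\sim q$. If $x\notin G$, output it with an arbitrary action and $v=0$.
2. Otherwise, discard it. Draw samples $(x,a,y)$ from $D$, accepting each nonvoid sample with probability $\mathbf 1_G(x)\tau/\hat p(x)$. Output the first accepted sample, with $v=\omega\,\hat p\,g_j\,(y-f)/B^2$.

A draw in line 2 is accepted with probability at least $\tau q(G)/2$. Each example therefore costs at most $2/\tau$ samples in expectation.

The accepted state has law proportional to $q\mathbf 1_Gp/\hat p$, which is within total variation distance $2\zeta/\tau$ of $q(\cdot\mid G)$. So the $m$ examples are jointly within distance $1/6$ of an ideal sample, in which line 2 produces a state from exactly $q(\cdot\mid G)$. The ideal sample has marginal $q$. Hence the learner meets its guarantee for the ideal distribution with probability at least $1/2$.

**Accuracy.** Under the ideal distribution, every decision rule $F$ satisfies

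$$\big|B^2\,\mathbb E[vF]-\omega\,\mathbb E_D[g_jF(y-f)]\big|\le\zeta+(\tau+\zeta)\le2\tau .$$

The first term comes from replacing $p$ by $\hat p$ on $G$, and the second bounds the mass of $D$ outside $G$. A successful call thus returns $F$ with

$$\omega\,\mathbb E_D[g_jF(y-f)]\ge\sup_{\pi\in\Pi_h}\omega\,\mathbb E_D[g_j\pi(y-f)]-KB^2\alpha'-4\tau ,$$

and $KB^2\alpha'+4\tau=\alpha/4$. Repeat each call logarithmically many times. Estimate the correlation of each candidate $\omega g_jF$ with $y-f$ to within $\alpha/8$ on fresh samples. The candidate with the largest estimate is an audit. ∎

*Proof of Lemma 3.1(b).* Split each correlation as

$$\mathbb E_D[g_j\pi(y-f)]=\mathbb E_D[g_j\pi y]-\mathbb E_{x\sim q,\,a}[p\,g_j\pi f],$$

where $a$ follows the known action rule.

The first term does not involve $f$. One sample of size $\tilde O((1+\log|\Pi|)/\alpha^2)$ from $D$ estimates it to within $\alpha/12$ for all $j$ and $\pi$. We reuse this sample in every round.

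In the second term, replace $p$ by $\hat p$. By Lemma 2.1, $\tilde O(B^2/\alpha^2)$ samples from $D$ make the resulting error at most $\alpha/12$ for all $f$, $j$ and $\pi$ at once. The remaining expectation needs no samples from $D$. In each round, we estimate it to within $\alpha/12$ for all $j$ and $\pi$, using $\tilde O(B^4(1+\log|\Pi|)/\alpha^2)$ fresh draws from $q$.

The combined estimate has error at most $\alpha/4$ and has the form $\sum_iv_i\pi(a_i|x_i)$. One ERM call for each coordinate and sign maximizes its absolute value. The resulting function $\pm g_j\pi$ has true correlation at least $\mathrm{viol}(f)-\alpha/2$, so it is an audit. ∎
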